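\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Ass}[1]{\ensuremath{\boldsymbol{h}_{\mathbf{#1}}}}

\begin{document}

\title{On Fixed-Time Stabilization of Abstract Systems with a Bounded, Noncoercive Control Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-time stabilization of evolution equations in Hilbert space with a quasi-contractive semigroup and a bounded control operator $B$. Fenza, Labbadi and Ouzahra solved this problem when $BB^*$ is coercive. We replace coercivity by null controllability, which is also necessary, and we allow the minimal control time to be positive. Two classes of systems are treated. The first has a bounded matched perturbation and a known nonlinearity $f(y)y$, where $f$ is scalar, bounded above and Lipschitz on bounded sets. For this class, a time-invariant controller with finite memory achieves any settling time larger than the minimal control time. The second class consists of unperturbed linear systems whose semigroup is a group. For these, null controllability in time $T$ is equivalent to global stabilization in the same time $T$ by a static, possibly discontinuous, feedback. If the bound $T$ is required only on a given ball, the feedback can be chosen H\"older continuous on bounded sets. All these closed loops have unique solutions that depend continuously on the data. Finally, for groups with a positive minimal control time, no locally bounded static feedback that is continuous outside the origin rejects matched perturbations in finite time.
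\end{abstract}

\section{Introduction}

A feedback stabilizes a system in fixed time if the origin is stable and all trajectories vanish after a common time \cite{Polyakov12}. Fenza, Labbadi and Ouzahra \cite[Theorems 8 and 10]{FLO} obtained such feedbacks for $\dot y=Ay+Bu$ in a Hilbert space, in the presence of either a bounded perturbation or a nonlinearity $f(y)y$. They also proved that the closed loop is well posed. Their main hypothesis is
\begin{equation}\label{coercive}
\inf_{\|y\|=1}\|B^*y\|>0 .
\end{equation}
It means that $B$ is onto. It therefore excludes actuators supported in a subdomain, and also the wave equation driven by a force. Labbadi, Roman and Chitour \cite{LRC} later allowed maximal monotone drifts. They bring the whole state to zero under full actuation, and the actuated component when the control enters through a projection. Homogeneous designs, based on operator equations and inequalities, are given in \cite{PCR,PO}.

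These designs rest on an inequality $\dot V\le-cV^\theta$, $0<\theta<1$, for a continuous Lyapunov function $V$. The settling time then tends to zero with the initial state. For a linear plant, this is possible only if the plant is null controllable in arbitrarily short time. The wave equation with a localized control is not, because waves travel at finite speed.

Other approaches concern particular equations or exponential decay. Time-varying feedbacks stabilize the heat equation in finite time \cite{CN17,Xiang}. Time-independent boundary feedbacks do so for one-dimensional hyperbolic systems \cite{APR,CN20}. For general exactly controllable groups, weighted Gramians give any exponential rate \cite{Komornik,Nguyen}.

We prove general fixed-time results that allow a positive minimal null control time $T_*$. Throughout, the semigroup is quasi-contractive and $B$ is bounded.
\begin{enumerate}
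\item \textbf{A necessary and sufficient condition.} For systems with both a bounded matched perturbation and a known term $f(y)y$ satisfying \Ass{1} below, null controllability replaces \eqref{coercive}. A controller with finite memory achieves every settling time $T>T_*$, and no controller achieves $T<T_*$ (Theorems \ref{wp1} and \ref{ft1}). For groups with $T_*>0$, no static law with the regularity of those in \cite{FLO} can reject the perturbation in finite time (Theorem \ref{nogo}).
\item \textbf{Static feedback in the control time.} For unperturbed linear systems governed by a group, every null control time is achieved by a static feedback, possibly discontinuous, with a well-posed closed loop (Theorems \ref{wp2} and \ref{ft2}).
\item \textbf{Continuous feedback.} For the same systems, a static feedback that is H\"older continuous on bounded sets achieves this time on any prescribed ball. Outside the ball, the settling time grows at most logarithmically (Theorem \ref{holder}).
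\end{enumerate}

Several ingredients come from earlier work. The first controller combines integral sliding modes \cite{US}, the finite impulse response structure of system level synthesis \cite{WMD}, and the laws of \cite{FLO}, which we apply to a model error. The second starts from the fact that nonsmooth costs can bring optimal trajectories to rest. See \cite{GSZ} for exactly controllable systems, \cite{AK} for $L^1$ costs in finite dimension, and \cite{WCM} for finite-time feedbacks obtained from value functions in finite dimension. Our cost is recursive, as are the utilities of \cite{Koopmans}, and this is what makes the settling time uniform. The third controller is a nonlinear version of the weighted Gramian. We invert it by monotonicity, as is done for forward--backward systems in \cite{HP}.

Section \ref{sec:problem} states the problem and Section \ref{sec:prelim} collects the tools. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:appl} applies them to heat and wave equations, and Section \ref{sec:concl} lists open questions.

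\emph{Notations.}
\begin{itemize}
\item $\cH\ne\{0\}$ and $\cU$ are real separable Hilbert spaces.
\item $\R^+=[0,\infty)$, $r_+=\max(r,0)$ and $\log^+r=\log\max(r,1)$.
\item $|E|$ is the Lebesgue measure of $E$, and $1_E$ is its indicator.
\item $\sign(z)=\{z/\|z\|\}$ for $z\ne0$, and $\sign(0)$ is the closed unit ball.
\item $\partial V$ is the subdifferential of a convex function $V$.
\item $C$ is a constant that may change from line to line.
\end{itemize}

\section{Problem Statement}\label{sec:problem}

Let $A$ generate a $C_0$-semigroup on $\cH$ with $\|S(t)\|\le e^{\omega t}$, $\omega\ge0$, and let $B\in\mathcal L(\cU,\cH)$. We study the systems
\begin{align}
\Sigma_1:&\quad \dot y=Ay+f(y)y+B(u+d),&y(0)&=y_0,\\
\Sigma_2:&\quad \dot y=Ay+Bu,&y(0)&=y_0 .
\end{align}
Solutions are mild solutions, and controls are locally square integrable. A solution of an inclusion is a mild solution for some measurable selection. Each result uses some of the following assumptions.

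\smallskip\noindent
\Ass{1}: The function $f:\cH\to\R$ is Lipschitz on bounded sets, and $f\le\kappa$ for some $\kappa\ge0$.

\smallskip\noindent
\Ass{2}: The unknown perturbation $d:\R^+\to\cU$ is measurable, and $\|d(t)\|\le M$ for a known $M$.

\smallskip\noindent
$\Ass{3}(T)$: Every $y_0\in\cH$ can be steered to $0$ at time $T$ in $\Sigma_2$ by some $u\in L^2(0,T;\cU)$.

\smallskip\noindent
\Ass{4}: The semigroup extends to a $C_0$-group.

\smallskip
We set $T_*=\inf\{T>0:\Ass{3}(T)\text{ holds}\}$.

\begin{remark}
Under \eqref{coercive}, $B$ has a bounded right inverse. Then $T_*=0$, every bounded $\cH$-valued perturbation has the form $Bd$, and any known nonlinearity can be cancelled by the control. The hypothesis on $f$ in \cite{FLO} implies $f\le\kappa$ outside the origin. It involves monotonicity, which we do not require, but not the Lipschitz property in \Ass{1}.
\end{remark}

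\begin{remark}
Under \Ass{4} we may and do assume that
\[
\|S(t)\|\le e^{\omega|t|},\qquad t\in\R .
\]
Indeed, for $\omega$ large this holds in the equivalent Hilbert norm $(\int_\R e^{-2\omega|s|}\|S(s)y\|^2ds)^{1/2}$. Adjoints then refer to this norm.
\end{remark}

\begin{definition}
A closed loop is \emph{well posed} if, on every interval $[0,\tau]$, each initial state gives exactly one solution, and this solution depends continuously on the initial state in the uniform norm. It is \emph{fixed-time stable in time $T$} if, in addition, the origin is Lyapunov stable and all solutions vanish on $[T,\infty)$.
\end{definition}

\section{Preliminaries on Monotone Operators and Evolution Equations}\label{sec:prelim}

A map $\Lambda:\cH\to\cH$ is monotone if $\langle\Lambda p-\Lambda p',p-p'\rangle\ge0$ for all $p,p'$.

\begin{theorem}[Minty--Browder, see {\cite[Ch.~II]{Brezis}}]\label{minty}
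Let $\Lambda:\cH\to\cH$ be continuous and monotone. If $\langle\Lambda p,p\rangle/\|p\|\to\infty$ as $\|p\|\to\infty$, then $\Lambda$ is onto.
\end{theorem}

We use two more standard facts. First, a convex function on $\cH$ that is bounded on bounded sets is Lipschitz on bounded sets. Its subdifferential is nonempty everywhere and bounded on bounded sets. Second, if $\|S(t)\|\le e^{\omega t}$ for some real $\omega$, a mild solution of $\dot x=Ax+\eta$ with $\eta\in L^1$ satisfies
\begin{equation}\label{energy}
\|x(t)\|^2\le\|x(s)\|^2+2\int_s^t\big(\omega\|x\|^2+\langle\eta,x\rangle\big)
\end{equation}
for $s\le t$. This is clear for classical solutions and follows in general by approximation \cite[Ch.~4]{Pazy}.

For $c\ge0$ put
\begin{equation}\label{G}
G(x)=c\big(\|x\|^{-1/2}+\|x\|^{1/2}\big)x,\qquad G(0)=0 .
\end{equation}
This map is the gradient of a convex function, so it is monotone. The next lemma belongs to the theory of \cite{Brezis} used in \cite{FLO}. We give a proof because we need the measurable selection.

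\begin{lemma}\label{incl}
Let $\rho\ge0$, $\eta\in L^1(0,\tau;\cH)$ and $x_0\in\cH$. The inclusion
\[
\dot x\in Ax-G(x)-\rho B\sign(B^*x)+\eta,\qquad x(0)=x_0,
\]
has a unique solution on $[0,\tau]$. Solutions for two sets of data satisfy
\[
\|x(t)-\tilde x(t)\|\le e^{\omega t}\big(\|x_0-\tilde x_0\|+\|\eta-\tilde\eta\|_{L^1(0,t)}\big).
\]
\end{lemma}

\begin{proof}
The estimate, and hence uniqueness, follows from \eqref{energy}, monotonicity and Gronwall's lemma. For existence, replace $\sign(z)$ by $s_k(z)=z/\max(\|z\|,1/k)$. Replace $\|x\|^{-1/2}$ in \eqref{G} by $\max(\|x\|,1/k)^{-1/2}$, which changes $G$ by at most $ck^{-1/2}$. The new terms are Lipschitz on bounded sets. By \eqref{energy}, the solutions $x_k$ exist on $[0,\tau]$ and are uniformly bounded. Since $\|s_k\|\le1$ and $\langle s_k(z),z\rangle\ge\|z\|-1/k$,
\[
\langle s_k(z)-s_l(z'),z-z'\rangle\ge-1/k-1/l .
\]
By \eqref{energy} again, $x_k$ converges uniformly to some $x$. A weak $L^2$ limit point $\xi$ of $s_k(B^*x_k)$ satisfies $\|\xi\|\le1$ and $\int\langle\xi,B^*x\rangle\ge\int\|B^*x\|$. Thus $\xi\in\sign(B^*x)$ a.e., and we can pass to the limit in Duhamel's formula.
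\end{proof}

\begin{lemma}\label{obslem}
Under $\Ass{3}(T)$ and \Ass{4}, there are $T_0\in(0,T)$ and $\beta>0$ such that
\begin{equation}\label{obs}
\int_0^{T_0}\|B^*S(-t)^*p\|^2dt\ge\beta^2\|p\|^2,\qquad p\in\cH .
\end{equation}
\end{lemma}

\begin{proof}
The operator $u\mapsto\int_0^TS(-t)Bu(t)\,dt$ is onto, so its adjoint is bounded below. This gives \eqref{obs} on $[0,T]$. The interval $[T_0,T]$ contributes at most $(T-T_0)\|B\|^2e^{2\omega T}\|p\|^2$, which can be absorbed if $T_0$ is close to $T$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Fixed-time stabilization of the perturbed nonlinear system $\Sigma_1$}

\subsubsection{Control design}
Assume $\Ass{3}(T_0)$ for some $T_0>0$, fix $T>T_0$, and take $c=\pi/(T-T_0)$ in \eqref{G}. Let $\Gamma x$ be the control of least $L^2$ norm that steers $x$ to $0$ at time $T_0$ in $\Sigma_2$, extended by zero to $\R$. The map $\Gamma$ is linear, and it is bounded by the closed graph theorem. The corresponding trajectory is
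\begin{equation}\label{X}
X(s)x=S(s)x+\int_0^sS(s-r)B(\Gamma x)(r)\,dr .
\end{equation}
The family $X$ is bounded and strongly continuous, and $X(s)=0$ for $s\ge T_0$.

The controller represents $y$ as a superposition of these trajectories plus an error $e$. The superposition is internal to the controller, so it can be corrected in every direction of $\cH$. In this way the error is fully actuated although the plant is not. The state of the controller is $w(t,\cdot)\in L^1(0,T_0;\cH)$, with arbitrary initial value $w_0$, and
\begin{equation}\label{dyn}
\left\{
\begin{aligned}
&e(t)=y(t)-\int_0^{T_0}X(s)w(t,s)\,ds,\\
&\partial_tw+\partial_sw=f(y)w,\\
&w(t,0)=(\omega+f(y))e+G(e),\\
&u(t)\in\int_0^{T_0}(\Gamma w(t,s))(s)\,ds-M\sign(B^*e).
\end{aligned}\right.
\end{equation}
These equations are understood as follows. The functions $y$ and $e$ are continuous, and $w(t,s)=\phi(t)g(t-s)$, where
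\begin{equation}\label{g}
\begin{aligned}
\phi(t)&=\exp\int_0^tf(y(r))\,dr,\\
g(r)&=w_0(-r)\quad\text{for }-T_0<r<0,\\
g&=\phi^{-1}\big[(\omega+f(y))e+G(e)\big]\quad\text{on }\R^+ .
\end{aligned}
\end{equation}
The integral in the last line of \eqref{dyn} stands for $\phi(t)v(t)$, with
\[
v=\int_{-T_0}^\infty(\Gamma g(r))(\cdot-r)\,dr .
\]
For each $\tau$ this is a Bochner integral in $L^2(-T_0,\tau;\cU)$, to which only $r<\tau$ contributes. Hence the control is causal and locally square integrable.

\subsubsection{Well-posedness}
The state of the closed loop is the pair $(y,w)$.

\begin{theorem}[Well-posedness]\label{wp1}
Assume \Ass{1}, \Ass{2} and $\Ass{3}(T_0)$. Then $\Sigma_1$ with the controller \eqref{dyn} is well posed in $\cH\times L^1(0,T_0;\cH)$. The solution also depends continuously on $d$ in $L^1_{\rm loc}$.
\end{theorem}

\subsubsection{Fixed-time stabilization}
The settling time does not depend on $y_0$, $w_0$ or $d$.

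\begin{theorem}[Global fixed-time stability]\label{ft1}
Under the same assumptions, the closed loop is fixed-time stable in time $T$, uniformly in $d$. Conversely, assume \Ass{1}. If any controller brings every initial state of $\Sigma_1$, with $d=0$, to zero at time $T$, then $\Ass{3}(T)$ holds. Thus the infimum of the achievable settling times is $T_*$.
\end{theorem}

Under \eqref{coercive}, the laws of \cite{FLO} are static, locally bounded, and continuous outside the origin. The next result explains why we have left this class.

\begin{theorem}[Obstruction to static rejection]\label{nogo}
Assume \Ass{4}, $f=0$ and $M>0$. Let $u\in K(y)$ be a locally bounded static feedback that is single-valued and continuous on $\cH\setminus\{0\}$. Suppose that, for every $y_0$ and every $d$ satisfying \Ass{2}, the closed loop has a global solution and every global solution reaches $0$. Then $T_*=0$.
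\end{theorem}

\subsection{Finite/fixed-time stabilization of $\Sigma_2$ by static feedback}

\subsubsection{Control design}
Assume $\Ass{3}(T)$ and \Ass{4}. Fix $\lambda\ge\omega+1$ and put
\[
\ell(r)=(1+r)\log(1+r),\qquad r\in[0,\infty].
\]
For measurable $u:\R^+\to\cU$, let $J_u:\R^+\to[0,\infty]$ be the smallest solution of
\begin{equation}\label{J}
J(t)=\int_t^\infty\big[\lambda\ell(J(s))+\ell(\|u(s)\|)\big]ds .
\end{equation}
For controls with $J_u(0)<\infty$, set
\[
Yu=-\int_0^\infty S(-t)Bu(t)\,dt ,
\]
and define
\[
V(y)=\inf\{J_u(0):J_u(0)<\infty,\ Yu=y\}.
\]
We check in Section \ref{sec:proofs} that these objects are well defined. The feedback is
\begin{equation}\label{K}
K(y)=-\sigma(B^*p),\qquad p\in\partial V(y),
\end{equation}
where
\[
\sigma(z)=\big(e^{\|z\|-1}-1\big)_+\frac{z}{\|z\|},\qquad\sigma(0)=0 .
\]
The function $\sigma$ is continuous and vanishes on the unit ball, so the control stops once the costate $p$ is small. The term $\lambda\ell(J)$ in \eqref{J} makes the costate small within a time that does not depend on $y_0$.

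\subsubsection{Well-posedness}
We do not claim that $K$ is continuous. Solutions are nevertheless unique.

\begin{theorem}[Well-posedness]\label{wp2}
Assume $\Ass{3}(T)$ and \Ass{4}. Then $V$ is finite, convex and continuous, and \eqref{K} does not depend on the choice of $p$. The map $K:\cH\to\cU$ is Borel and bounded on bounded sets, with $K(0)=0$. The system $\dot y=Ay+BK(y)$ is well posed, and $t\mapsto K(y(t))$ is continuous along each solution.
\end{theorem}

\subsubsection{Fixed-time stabilization}
With $T_0$ and $\beta$ from Lemma \ref{obslem}, set
\[
b=\frac{\beta}{\sqrt{2T_0}},\qquad
m=\frac{\beta^2e^{-2\omega T_0}}{2\|B\|^2},\qquad
r_*=\frac8m+\frac8{m^2}.
\]

\begin{theorem}[Global fixed-time stability]\label{ft2}
Assume $\Ass{3}(T)$ and \Ass{4}, and let $\lambda\ge\omega+1$ satisfy
\begin{equation}\label{lambda}
\lambda(T-T_0)\ge\omega T+\log(\|B\|r_*/b).
\end{equation}
Then $\Sigma_2$ with the feedback \eqref{K} is fixed-time stable in time $T$. Consequently, under \Ass{4}, a static feedback with this property exists if and only if $\Ass{3}(T)$ holds.
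\end{theorem}

\subsubsection{Continuous feedback}
A different construction, given in Section \ref{sec:holder}, yields a continuous law with a weaker bound for large states.

\begin{theorem}[Global finite-time stability]\label{holder}
Assume $\Ass{3}(T)$ and \Ass{4}, and let $R,\varepsilon>0$. There is a map $K_R:\cH\to\cU$ with $K_R(0)=0$ and
\[
\|K_R(y)-K_R(y')\|^2\le C(1+\|y\|+\|y'\|)\|y-y'\|
\]
such that $\dot y=Ay+BK_R(y)$ is well posed, the origin is Lyapunov stable, and
\[
y(t)=0\quad\text{for }t\ge T+\varepsilon\log^+(\|y_0\|/R).
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{wp1}}
\begin{proof}
\textbf{Step 1: Decoupling.}
The first line of \eqref{dyn} reads
\begin{equation}\label{volterra}
y=e+\phi z,\qquad z(t)=\int_{-T_0}^tX(t-r)g(r)\,dr .
\end{equation}
Inserting \eqref{X} and exchanging the integrals gives
\[
z(t)=\int_{-T_0}^tS(t-r)\big(g(r)+Bv(r)\big)dr .
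\]
Hence $x=\phi z$ is a mild solution on $\R^+$ of
\[
\dot x=Ax+f(y)x+B\phi v+(\omega+f(y))e+G(e).
\]
Subtract this equation from $\Sigma_1$. The closed loop is then equivalent to \eqref{g} and \eqref{volterra} together with
\begin{equation}\label{error}
\dot e\in(A-\omega I)e-G(e)-MB\sign(B^*e)+Bd,
\end{equation}
where $e(0)=y_0-\int_0^{T_0}X(s)w_0(s)\,ds$.

The inclusion \eqref{error} involves only $e$. By Lemma \ref{incl}, applied to $A-\omega I$, it has a unique solution, which is continuous in the data. For $\xi\in\sign(B^*e)$, \Ass{2} gives $\langle d-M\xi,B^*e\rangle\le0$. Thus \eqref{energy} yields, for $s\le t$,
\begin{equation}\label{edecay}
\|e(t)\|^2+2c\int_s^t\big(\|e\|^{3/2}+\|e\|^{5/2}\big)\le\|e(s)\|^2 .
\end{equation}

\textbf{Step 2: An a priori bound.}
Put $a=\|e(0)\|$ and $a'=\omega a+c(a^{1/2}+a^{3/2})$. For a solution of \eqref{volterra}, the function $n(t)=\phi(t)\int_{-T_0}^t\|g\|$ satisfies
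\[
\dot n\le f(y)n+|f(y)|a+a' .
\]
Whenever $n\ge a$, the right side is at most $2\kappa n+a'$. Therefore
\begin{equation}\label{apriori}
\begin{aligned}
\|w(t,\cdot)\|_{L^1}\le n(t)&\le e^{2\kappa t}\big(a+\|w_0\|_{L^1}+a't\big),\\
\|y(t)\|&\le a+n(t)\sup_s\|X(s)\| .
\end{aligned}
\end{equation}
These bounds depend on $f$ only through $\kappa$.

\textbf{Step 3: Existence and uniqueness.}
Fix $\tau$. Compose $f$ with the projection onto a ball large enough to contain every $y(t)$ allowed by \eqref{apriori} for $t\le\tau$. The new function is bounded, Lipschitz and at most $\kappa$. By Step 2, this change does not affect the set of solutions. With $e$ known, \eqref{g} and \eqref{volterra} form an equation $y=\mathcal F(y)$ in $C([0,\tau];\cH)$, where
\[
\|\mathcal F(y)(t)-\mathcal F(\tilde y)(t)\|\le C\int_0^t\|y-\tilde y\| .
\]
Picard iteration gives a unique solution. Since $G$ is uniformly continuous on bounded sets, $\mathcal F(y)$ is continuous in $(e,w_0)$. Gronwall's lemma gives the continuous dependence of $y$, and \eqref{g} gives that of $w$.
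\end{proof}

\subsection{Proof of Theorem \ref{ft1}}
\begin{proof}
We use the arctangent estimate, as in \cite{FLO}. By \eqref{edecay}, the upper right Dini derivative of the continuous function $\arctan\|e\|^{1/2}$ is at most $-c/2$ as long as $e\ne0$. Hence $e(t)=0$ for $t\ge\pi/c=T-T_0$. By \eqref{g}, $g$ also vanishes after $T-T_0$. For $t\ge T$ we obtain $w(t,\cdot)=0$, and so $y(t)=0$. The bounds \eqref{apriori} on $[0,T]$ give Lyapunov stability, uniformly in $d$.

For the converse, let $y$ solve $\Sigma_1$ with $d=0$ and $y(T)=0$. Then $y/\phi$ solves $\Sigma_2$ with the control $u/\phi$, starts at $y_0$ and vanishes at time $T$.
\end{proof}

\subsection{Proof of Theorem \ref{nogo}}
\begin{proof}
Consider the subspaces
\[
\mathcal N_t=\Big\{\int_0^tS(-s)Bu(s)\,ds:u\in L^\infty(0,t;\cU)\Big\}
\]
and $\mathcal R_t=S(t)\mathcal N_t$. With bounded inputs and in time $t$, the first consists of the states that can be steered to $0$, and the second of those reachable from $0$. Since $K$ is locally bounded, it is bounded along any solution on a compact time interval. Hence $\cH=\bigcup_{k\in\mathbb N}\mathcal N_k$. By Baire's theorem and the open mapping theorem, $\mathcal N_t=\cH$ for large $t$, and then $\mathcal R_t=\cH$.

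Suppose that $\mathcal N_\tau\ne\cH$ for some $\tau>0$. We claim that
\begin{equation}\label{escape}
\mathcal R_h\not\subset\mathcal N_\tau\qquad\text{for all }h\in(0,\tau].
\end{equation}
Otherwise $S(h)\mathcal N_\tau=\mathcal R_h+\mathcal N_{\tau-h}\subset\mathcal N_\tau$. It follows that $\mathcal R_{kh}=\sum_{j=0}^{k-1}S(jh)\mathcal R_h\subset\mathcal N_\tau$ for all $k$, a contradiction.

Now let $x\ne0$, and drive the system from $x$ with the total input $u+d=K(x)+v$, where $\|v\|_{L^\infty}\le M/2$. There is $h\in(0,\tau]$, independent of $v$, such that $y\ne0$ and $\|K(y)-K(x)\|\le M/2$ on $[0,h]$. Then $y$ is a closed-loop solution for $d=K(x)+v-K(y)$, and $\|d\|\le M$. By \eqref{escape}, we can choose $v$ so that $y(h)\notin\mathcal N_\tau$. Continue with a closed-loop solution for $d=0$. It cannot vanish on $[h,h+\tau]$.

Repeat the construction from $y(h+\tau)$, and so on. Each round lasts at least $\tau$, so we obtain a global solution that never vanishes. This contradiction shows that $\mathcal N_\tau=\cH$ for all $\tau>0$.
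\end{proof}

\subsection{Proof of Theorem \ref{wp2}}
\begin{proof}
\textbf{Step 1: The cost.}
Note that $\ell(r)\ge r$, $\ell'(r)=1+\log(1+r)$ and $\ell''(r)=1/(1+r)$. The Picard iterates of \eqref{J}, started from $0$, increase to a solution $J_u$. Induction on the iterates gives the following properties.
\begin{itemize}
\item $J_u$ lies below every nonnegative supersolution of \eqref{J}.
\item $J_{u(s+\cdot)}=J_u(s+\cdot)$ for $s\ge0$.
\item The map $u\mapsto J_u(t)$ is convex. By Fatou's lemma, it is lower semicontinuous under a.e.\ convergence.
\end{itemize}
If $J_u(0)<\infty$, then $\dot J_u\le-\lambda J_u-\|u\|$, and so
\begin{equation}\label{weight}
\int_0^\infty e^{\lambda t}\|u(t)\|\,dt\le J_u(0).
\end{equation}
Thus $Yu$ is well defined, and
\begin{equation}\label{lower}
\|y\|\le\|B\|\,V(y),\qquad y\in\cH .
\end{equation}
The trajectory of $\Sigma_2$ that starts at $Yu$ and is driven by $u$ is $t\mapsto Y(u(t+\cdot))$.

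For $a\ge0$ and $0\le k\in L^1(0,\tau)$, let $\Psi_\tau(k,a)=J(0)$, where
\[
\dot J=-\lambda\ell(J)-k,\qquad J(\tau)=a .
\]
The function $j=\log(1+J)$ satisfies $-\dot j\le\lambda j+k$. So there is no blow-up, and
\begin{equation}\label{Psi}
\log(1+\Psi_\tau(k,a))\le e^{\lambda\tau}\big(\log(1+a)+\|k\|_{L^1}\big).
\end{equation}
Also, $\Psi_\tau$ is strictly increasing in $a$. Suppose that $J_u(\tau)<\infty$ and $\ell(\|u\|)\le k$ on $(0,\tau)$. Take $a=J_u(\tau)$ and extend $J$ by $J_u$ after time $\tau$. The result is a supersolution of \eqref{J}, so
\begin{equation}\label{glue}
J_u(0)\le\Psi_\tau(k,J_u(\tau)).
\end{equation}
Equality holds if $k=\ell(\|u\|)$, by uniqueness for the scalar equation.

By \eqref{obs}, the operator $Q=\int_0^{T_0}S(-t)BB^*S(-t)^*dt$ is invertible. The control $u(t)=-1_{[0,T_0]}(t)B^*S(-t)^*Q^{-1}y$ satisfies $Yu=y$ and $\|u(t)\|\le C\|y\|$. By \eqref{Psi} and \eqref{glue}, $V$ is bounded on bounded sets. It is convex, hence Lipschitz on bounded sets, and $V(0)=0$.

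\textbf{Step 2: Optimal controls.}
The function $r\mapsto\ell(r)-r^2/(2+2r_0)$ is convex and increasing on $[0,r_0]$. Hence, for $\alpha,\alpha'\in\cU$,
\begin{multline*}
\frac{\ell(\|\alpha\|)+\ell(\|\alpha'\|)}2-\ell\Big(\frac{\|\alpha+\alpha'\|}2\Big)\\
\ge\frac{\|\alpha-\alpha'\|^2}{8(1+\|\alpha\|+\|\alpha'\|)} .
\end{multline*}
In the identity $J_u(0)=\lambda\int\ell(J_u)+\int\ell(\|u\|)$, the first term is convex in $u$. So any controls $u,v$ of finite cost satisfy
\begin{multline}\label{strict}
\int_0^\infty\frac{\|u-v\|^2\,dt}{8(1+\|u\|+\|v\|)}\\
\le\frac{J_u(0)+J_v(0)}2-V\Big(\frac{Yu+Yv}2\Big).
\end{multline}

Let $Yu_n\to y$ and $J_{u_n}(0)\to V(y)$. By \eqref{strict}, \eqref{weight} and the Cauchy--Schwarz inequality, $(u_n)$ is Cauchy in $L^1(0,\tau;\cU)$ for every $\tau$. Moreover, $\int_\tau^\infty e^{\omega t}\|u_n\|\,dt\le e^{-\tau}J_{u_n}(0)$. Thus $u_n$ converges in $L^1(\R^+,e^{\omega t}dt;\cU)$ to a control $u_y$ with $Yu_y=y$. Lower semicontinuity along an a.e.\ convergent subsequence gives $J_{u_y}(0)=V(y)$. So a minimizer exists, and it is unique by \eqref{strict}. Taking $u_n=u_{y_n}$ with $y_n\to y$ shows that $y\mapsto u_y$ is continuous in this weighted $L^1$ space.

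Let $\Phi_ty$ be the trajectory from $y$ driven by $u_y$. It depends continuously on $y$, uniformly on compact time intervals. The control $u_y(t+\cdot)$ is optimal for $\Phi_ty$. Otherwise, replacing it by a better one would lower $J_{u_y}(0)$, by the equality case of \eqref{glue}. Therefore
\begin{equation}\label{dp}
u_{\Phi_ty}=u_y(t+\cdot),\qquad V(\Phi_ty)=J_{u_y}(t)\le V(y).
\end{equation}

\textbf{Step 3: Feedback form.}
Fix $y$ and any $p\in\partial V(y)$. Write $u=u_y$, $J=J_u$ and
\[
\mu(t)=\exp\Big(\lambda\int_0^t\ell'(J(s))\,ds\Big).
\]
Take $\alpha\in\cU$, a measurable set $E\subset(0,\tau)$ and $\epsilon\in(0,1)$. For $v=u+\epsilon1_E(\alpha-u)$, convexity gives
\[
\ell(\|v\|)\le k_\epsilon:=\ell(\|u\|)+\epsilon1_E\big(\ell(\|\alpha\|)-\ell(\|u\|)\big).
\]
By \eqref{glue} and the subgradient inequality,
\[
\Psi_\tau(k_\epsilon,J(\tau))\ge V(Yv)\ge J(0)+\langle p,Yv-y\rangle .
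\]
The two ends agree at $\epsilon=0$, so we may compare their derivatives there. The linearized scalar equation has the integrating factor $\mu$, which gives
\[
\int_E\Big[\mu\big(\ell(\|\alpha\|)-\ell(\|u\|)\big)+\langle B^*S(-t)^*p,\alpha-u\rangle\Big]dt\ge0 .
\]
Let $E$ be arbitrary and let $\alpha$ run through a countable dense set. Then, for a.e.\ $t$, $u(t)$ minimizes $\alpha\mapsto\ell(\|\alpha\|)+\langle z,\alpha\rangle$, where $z=\mu(t)^{-1}B^*S(-t)^*p$. The only minimizer is $-\sigma(z)$, so
\begin{equation}\label{pmp}
u_y(t)=-\sigma\big(\mu(t)^{-1}B^*S(-t)^*p\big).
\end{equation}

Thus $u_y$ has a continuous representative, which we use from now on. Its value at $0$ is $-\sigma(B^*p)$ for every $p\in\partial V(y)$. Hence $K(y)=u_y(0)$ is well defined, bounded on bounded sets, and zero at the origin. It is Borel, being the pointwise limit of the continuous maps $y\mapsto n\int_0^{1/n}u_y$. By \eqref{dp}, $u_y(t)=K(\Phi_ty)$ for all $t$. So $\Phi_ty$ solves the closed loop with a continuous control.

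\textbf{Step 4: Uniqueness.}
Let $y$ be any closed-loop solution on $[0,\tau]$, and extend it to $\R^+$ by means of $\Phi$. Put $u(t)=K(y(t))$ and $W(t)=V(y(t))$. For $t$ and $t+h$ in a compact interval and $h>0$, we have
\begin{multline}\label{local}
y(t+h)-\Phi_hy(t)\\
=\int_0^hS(h-s)B\big[u(t+s)-u_{y(t)}(s)\big]ds .
\end{multline}
Both controls are bounded, by \eqref{lower}, \eqref{dp} and Step 3. So \eqref{local} is $O(h)$, and
\[
W(t+h)\le V(\Phi_hy(t))+Ch\le W(t)+Ch .
\]
In the other direction, start from $y(t)$, apply $u$ for a time $h$, and then apply the optimal control. By \eqref{glue},
\[
W(t)\le\Psi_h\big(\ell(\|u(t+\cdot)\|),W(t+h)\big)\le W(t+h)+Ch .
\]
Hence $W$ is locally Lipschitz.

Let $t$ be a Lebesgue point of $u$. Since $u_{y(t)}$ is continuous and $u_{y(t)}(0)=u(t)$, the difference \eqref{local} is $o(h)$. So $W(t+h)=J_{u_{y(t)}}(h)+o(h)$, and
\[
\dot W=-\lambda\ell(W)-\ell(\|u\|)\qquad\text{a.e.}
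\]
Thus $W$ is a nonnegative supersolution of \eqref{J}, and $J_u(0)\le V(y_0)$. Also $W(t)\le e^{-\lambda t}W(0)$, so \eqref{lower} gives $S(-t)y(t)\to0$, that is, $Yu=y_0$. Therefore $u$ is the unique minimizer for $y_0$, and $y(t)=\Phi_ty_0$.
\end{proof}

\subsection{Proof of Theorem \ref{ft2}}
\begin{proof}
By \eqref{lower} and \eqref{dp}, $\|\Phi_ty\|\le\|B\|V(y)$, which gives Lyapunov stability. We keep the notation of Step 3 above. Since $\Phi_ty=Y(u(t+\cdot))$, it remains to show that $u=0$ on $[T,\infty)$. By \eqref{pmp}, we may assume $p\ne0$.

\textbf{Step 1: A bound on the costate that is independent of $y$.}
Let
\[
E=\{t\in[0,T_0]:\|B^*S(-t)^*p\|\ge b\|p\|\}.
\]
By \eqref{obs}, $\beta^2\le b^2T_0+|E|\,\|B\|^2e^{2\omega T_0}$, so $|E|\ge m$. Define the positive, nonincreasing $C^1$ functions
\[
r=b\|p\|/\mu,\qquad\theta=1+\log(1+J).
\]
They satisfy $\dot r=-\lambda\theta r$ and $-\dot\theta\ge e^{1-\theta}\|u\|$. On $E$, \eqref{pmp} gives $\|u\|\ge e^{r-1}-1$. Since $\theta\ge1$, it follows that
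\begin{equation}\label{theta}
-\dot\theta\ge e^{r-\theta}-1\qquad\text{on }E .
\end{equation}

Put $\zeta=\min(r/2,\theta)$. This function is Lipschitz and nonincreasing on $[0,T_0]$. Let $t\in E\cap(0,T_0)$ be a point where it is differentiable. If $\zeta(t)=r(t)/2$, then $-\dot\zeta=\lambda\theta\zeta\ge\zeta^2$. If $\zeta(t)=\theta(t)$, then $r\ge2\theta$, and \eqref{theta} gives $-\dot\zeta\ge e^\zeta-1\ge\zeta^2/2$. Hence
\[
\frac{d}{dt}\frac1\zeta\ge\frac12\,1_E\qquad\text{a.e.\ on }[0,T_0].
\]
Choose $s$ with $|E\cap[0,s]|=m/2$. Then $\zeta(s)\le4/m$, which leaves two cases.

If $r(s)\le8/m$, then $r(T_0)\le8/m$. Otherwise $\theta(s)\le4/m$. In that case, \eqref{theta} gives $-\dot\theta\ge(r(T_0)-4/m)_+$ on $E\cap[s,T_0]$, a set of measure at least $m/2$. So
\[
\frac4m\ge\theta(s)-\theta(T_0)\ge\frac m2\Big(r(T_0)-\frac4m\Big).
\]
In both cases $r(T_0)\le r_*$.

\textbf{Step 2: The control stops.}
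We have $\dot r\le-\lambda r$. For $t\ge T$, condition \eqref{lambda} and $\lambda\ge\omega$ give
\[
\mu(t)^{-1}\|B^*S(-t)^*p\|\le\frac{\|B\|r_*}{b}\,e^{\omega t-\lambda(t-T_0)}\le1 .
\]
By \eqref{pmp}, $u(t)=0$.

Conversely, the controls produced by a feedback with settling time $T$ show that $\Ass{3}(T)$ holds.
\end{proof}

\subsection{Proof of Theorem \ref{holder}}\label{sec:holder}
\begin{proof}
Take $T_0$ and $\beta$ from Lemma \ref{obslem}, and put
\[
D=\beta^{-2}(T_0+3)e^{\omega(T_0+1)}e^{\lambda T_0},\qquad\rho=DR .
\]
Since $T_0<T$, we can choose $\lambda\ge2\omega+1$ so large that
\begin{equation}\label{lambda2}
3\|B\|^2De^{-(\lambda-\omega)T}\le1,\qquad\varepsilon(\lambda-\omega)\ge1 .
\end{equation}

\textbf{Step 1: A nonlinear Gramian.}
Let $P_t=e^{-\lambda t}S(-t)^*$. For $p\in\cH$, set
\[
\tau_p=\frac1{\lambda-\omega}\log^+\frac{\|B\|^2\|p\|}{\rho}
\]
and consider
\begin{equation}\label{q}
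\dot q\in Aq-BB^*P_tp+\rho\sign(q).
\end{equation}
For $t\ge\tau_p$ we have $\|BB^*P_tp\|\le\rho$, so $q=0$ solves \eqref{q} there. Apply Lemma \ref{incl} in reversed time, with $-A$ and $I$ in place of $A$ and $B$, and with $c=0$. It gives a unique solution $q_p$ of \eqref{q} on $\R^+$ with compact support. This solution vanishes on $[\tau_p,\infty)$ and depends continuously on $p$ in the uniform norm. By uniqueness, $q_0=0$ and $q_{P_tp}=q_p(t+\cdot)$. Define the continuous map
\[
\Lambda p=\int_0^\infty S(-t)BB^*q_p(t)\,dt .
\]

Let $\delta=q_p-q_{p'}$. Apply \eqref{energy} to $e^{\lambda t/2}\delta$ in reversed time, where the generator is $-A-\frac\lambda2I$. Since $\sign$ is monotone and $\lambda-2\omega\ge1$,
\begin{equation}\label{mono}
\begin{aligned}
\|\delta(0)\|^2+\int_0^\infty e^{\lambda t}\|\delta\|^2dt\hspace{-20mm}&\\
&\le2\int_0^\infty e^{\lambda t}\langle BB^*P_t(p-p'),\delta\rangle\,dt\\
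&=2\langle\Lambda p-\Lambda p',p-p'\rangle .
\end{aligned}
\end{equation}
In particular, $\Lambda$ is monotone.

\textbf{Step 2: Surjectivity.}
Put $a=\langle\Lambda p,p\rangle$. By \eqref{mono} with $p'=0$, we have $\|q_p(0)\|^2\le2a$, and $\|q_p(t_1)\|^2\le2a$ for some $t_1\in[T_0,T_0+1]$. Duhamel's formula for \eqref{q} reads
\begin{multline*}
\int_0^{t_1}S(-t)BB^*P_tp\,dt\\
=q_p(0)-S(-t_1)q_p(t_1)+\rho\int_0^{t_1}S(-t)\xi(t)\,dt,
\end{multline*}
with $\|\xi\|\le1$. By \eqref{obs}, the inner product of the left side with $p$ is at least $e^{-\lambda T_0}\beta^2\|p\|^2$. The right side has norm at most $(T_0+3)e^{\omega(T_0+1)}(\rho+\sqrt a)$. Hence
\[
\|p\|\le D(\rho+\sqrt a).
\]
So $a/\|p\|\to\infty$ as $\|p\|\to\infty$, and $\Lambda$ is onto by Theorem \ref{minty}. Since $a\le\|\Lambda p\|\|p\|$, Young's inequality also gives
\begin{equation}\label{pbound}
\|p\|\le D^2\big(2R+\|\Lambda p\|\big).
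\end{equation}

\textbf{Step 3: Feedback and settling time.}
For $y=\Lambda p$, set
\begin{gather*}
K_R(y)=-B^*q_p(0),\\
\Phi_ty=\Lambda P_tp=\int_t^\infty S(t-s)BB^*q_p(s)\,ds .
\end{gather*}
If also $y'=\Lambda p'$, then \eqref{mono} and the Cauchy--Schwarz inequality give
\begin{equation}\label{hold}
\begin{aligned}
\|K_R(y)-K_R(y')\|^2&\le2\|B\|^2\|y-y'\|\,\|p-p'\|,\\
\|\Phi_ty-\Phi_ty'\|^2&\le2\|B\|^4\|y-y'\|\,\|p-p'\| .
\end{aligned}
\end{equation}
So neither definition depends on the choice of $p$. Together with \eqref{pbound}, this proves the H\"older estimate for $K_R$. It gives the same estimate for $\Phi_t$, uniformly in $t\ge0$.

We have $\Phi_t\Phi_s=\Phi_{t+s}$, $\Phi_t0=0$ and $K_R(\Phi_ty)=-B^*q_p(t)$. Thus $\Phi_ty$ solves the closed loop, and it vanishes for $t\ge\tau_p$. By \eqref{pbound}, $\|p\|/\rho\le3D\max(1,\|y\|/R)$. Hence \eqref{lambda2} gives $\tau_p\le T+\varepsilon\log^+(\|y\|/R)$. It only remains to show that there are no other solutions.

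\textbf{Step 4: Uniqueness.}
We adapt the usual argument for Lipschitz semigroups, see \cite[Ch.~2]{Bressan}. Let $y$ be a closed-loop solution on $[0,\tau]$. For $0\le t<t+h\le\tau$, put
\[
\nu=\max_{0\le s\le h}\|y(t+s)-\Phi_sy(t)\| .
\]
Duhamel's formula and the H\"older estimate give $\nu\le Ch\sqrt\nu$. So $\nu\le Ch^2$, with $C$ independent of $t$ and $h$.

For each $t$, choose $\pi(t)$ with $\Lambda\pi(t)=y(t)$. The function $\pi$ is bounded by \eqref{pbound}. Set $\gamma(t)=\Phi_{\tau-t}y(t)$. Applying \eqref{hold} to $y(t+h)=\Lambda\pi(t+h)$ and $\Phi_hy(t)=\Lambda P_h\pi(t)$ gives
\begin{equation}\label{gamma}
\|\gamma(t+h)-\gamma(t)\|\le Ch\,\|\pi(t+h)-P_h\pi(t)\|^{1/2}.
\end{equation}
Thus $\gamma$ is Lipschitz, and hence differentiable a.e.

Let $O$ range over a countable base of open sets of $\cH$. Each set $\pi^{-1}(O)\subset\R$ has at most countably many points that are isolated from the right. So, for all but countably many $t$, there are $h_n\downarrow0$ with $\pi(t+h_n)\to\pi(t)$. Since also $P_{h_n}\pi(t)\to\pi(t)$, \eqref{gamma} shows that $\dot\gamma=0$ a.e. Therefore $y(\tau)=\gamma(\tau)=\gamma(0)=\Phi_\tau y_0$, and the same holds at every earlier time.
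\end{proof}

\section{Applications: Heat and Wave Equations}\label{sec:appl}

Let $\Omega\subset\R^n$ be a bounded, connected, smooth domain, and let $\mathcal O\subset\Omega$ be open and nonempty, with $\Omega\not\subset\overline{\mathcal O}$. We impose Dirichlet conditions and take $\cU=L^2(\Omega)$. Condition \eqref{coercive} fails in both examples.

\subsection{Case 1: Heat equation}
On $\cH=L^2(\Omega)$, consider
\[
y_t=\Delta y+\big(\kappa-\|y\|^2_{L^2(\Omega)}\big)y+1_{\mathcal O}(u+d).
\]
Assumption \Ass{1} holds for every $\kappa\ge0$. The linear heat equation is null controllable from $\mathcal O$ in every positive time \cite{LR}, so $T_*=0$. By Theorems \ref{wp1} and \ref{ft1}, for every $T>0$ the controller \eqref{dyn} gives a well-posed closed loop that is fixed-time stable in time $T$, for all $d$ satisfying \Ass{2}. In the heat equation example of \cite{FLO}, the actuator must cover the whole domain.

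\subsection{Case 2: Wave equation}
On $\cH=H^1_0(\Omega)\times L^2(\Omega)$, consider
\[
z_{tt}=\Delta z+1_{\mathcal O}(u+d),\qquad y=(z,z_t).
\]
The operator $A$ is skew-adjoint, so \Ass{4} holds with $\omega=0$. Finite speed of propagation gives $T_*>0$. Assume that the generalized rays have no contact of infinite order with $\partial\Omega$, and that each of them meets $\mathcal O$ before time $T$. Then $\Ass{3}(T)$ holds \cite{BLR,LLTT}. For $\Omega=(0,1)$ and $\mathcal O=(x_1,x_2)$, the condition is $T>2\max(x_1,1-x_2)$.

If $d=0$, Theorem \ref{ft2} gives a static feedback that brings every finite-energy solution to rest by time $T$. Theorem \ref{holder} gives a continuous one that does so up to any prescribed energy. If $d$ only satisfies \Ass{2} with $M>0$, Theorem \ref{nogo} excludes every locally bounded static law that is continuous outside the origin. Theorem \ref{ft1} still achieves every settling time larger than $T_*$.

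\section{Conclusions and Future Work}\label{sec:concl}

For a bounded control operator and a quasi-contractive semigroup, the coercivity hypothesis of \cite{FLO} can be replaced by null controllability if the controller has finite memory. The minimal control time is then the exact limit for the settling time, also under the perturbations and nonlinearities allowed by \Ass{1} and \Ass{2}. For unperturbed linear systems governed by a group, no memory is needed.

Three questions are left open when $T_*>0$. We do not know whether Theorem \ref{ft2} extends to semigroups that are not groups, or whether its global bound can be achieved by a continuous feedback. Nor do we know whether matched perturbations can always be rejected in finite time by a static feedback with discontinuities away from the origin.

\end{document}
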